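\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\dist}{dist}

\title{On the Global Exponential Stability of Projected Primal-Dual Dynamics with Convex Constraints and No Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The saddle points of a convex program solve a variational inequality, and every Riemannian metric turns this inequality into a projected dynamical system. Bansode, Chinde, Wagh, Pasumarthy and Singh proposed a constant metric to make the system globally exponentially stable when the constraints are linear and of full row rank. They left convex constraints open. This paper removes both restrictions with an explicit state-dependent metric, which is a rank-one modification of a diagonal matrix and uses only first-order information. For a smooth strongly convex objective, the set of saddle points is proved to be globally exponentially stable for arbitrary $\mathcal C^2$ convex constraints, provided that some feasible point satisfies the nonlinear ones strictly. Every nonempty polyhedron is covered, and the multipliers may form an unbounded set. For linear constraints the exponent does not depend on the right-hand side, and the explicit Euler scheme with any step size up to one is globally exponentially stable too. In contrast, no constant metric gives global exponential stability on a polytope with more than one point. A fully explicit decay estimate is also derived, and its dependence on near-degeneracy of the polyhedron is shown to be of optimal order.
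\end{abstract}

\section{Introduction}
Primal-dual dynamics (PD dynamics) go back to Arrow, Hurwicz and Uzawa \cite{arrow}. They solve a constrained convex problem by descending the Lagrangian in the decision variable and ascending it in the multipliers. Their asymptotic stability is well understood \cite{feijer,cherukuri}. When the dynamics run on-line, a disturbance may leave the state anywhere, and one wants an exponential estimate whose constants do not depend on the initial state.

Such estimates are known for restricted classes of inequality constraints. Qu and Li \cite{qu} and Dhingra, Khong and Jovanovi\'c \cite{dhingra} obtain them for augmented Lagrangian dynamics when the constraints are $Ax\le b$ and $A$ has full row rank. Under the same hypothesis, Bansode \textit{et al.} \cite{bansode,bansode2} keep the ordinary Lagrangian and change the metric instead. Ozaslan, Patrinos and Jovanovi\'c \cite{ozaslan} treat composite problems under a range condition, which for $Ax\le b$ is again full row rank. The weakest hypothesis that we know is due to Liu and Hu \cite{liu}. For linear constraints, a unique multiplier and suitable gains, their Fischer--Burmeister dynamics are globally exponentially stable if and only if $\ker A^T\cap\mathbb R^m_{\ge0}=\{0\}$. As they point out, this excludes every bounded polyhedron.

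Outside these classes the known exponential estimates are semi-global, meaning that the constants deteriorate with the initial distance. Tang, Qu and Li \cite{tang} prove such an estimate for convex constraints with linearly independent active gradients, and give a quadratic program on which their dynamics are not globally exponentially stable. Semi-global results are also available for polyhedral problems without rank conditions \cite{ozaslan}, for proximal dynamics \cite{you}, and in discrete time, where the step size depends on the set of initial states \cite{bin}. Gkesoulis \textit{et al.} \cite{gkesoulis} damp the multipliers through time-varying gains. Under Slater's condition they obtain asymptotic convergence, with transient bounds that must be fitted to the initial state. Flows such as \cite{allibhoy} belong to a different class, since they solve a quadratic program over the linearized constraints at every instant.

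\subsection{Motivation and contribution}
The difficulty is windup of the multipliers. Large multipliers of opposing constraints can cancel in the primal equation. They then decrease only at a speed set by the constraint values, however large they are. A metric can remove this effect if it makes motion along the multiplier vector cheap whenever the cancellation occurs. This paper constructs such a metric. The dynamics keep the form used in \cite{bansode}, with no augmented Lagrangian and no extra state. Neither a feasible point nor a bound on the multipliers has to be known.

The contributions are as follows.
\begin{itemize}
\item Global exponential stability is proved for convex inequality constraints, with an explicit exponent (Theorem \ref{main}). No rank condition, uniqueness of multipliers or strict complementarity is assumed. This gives the extension left open in \cite[Section 5]{bansode}.
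\item For every feasible system $Ax\le b$, the same holds for the explicit Euler scheme with any step size in $(0,1]$. The exponent is independent of $b$, and a Lyapunov function contracts at an explicit rate on the whole state space (Theorem \ref{linear}).
\item On polytopes, every metric that is bounded below fails (Proposition \ref{obstruction}). The dependence of the contraction rate on $b$ cannot be avoided by any dynamics that are Lipschitz in the state and the data (Proposition \ref{sharp}).
\end{itemize}

Several tools are borrowed. The dissipation is measured by Fukushima's gap function \cite{fukushima}. The Lyapunov function adds a squared stationarity residual to the Lagrangian, as in \cite{dipillo}. Projection in a diagonal plus rank-one metric is reduced to a scalar equation as in \cite{becker}. The rank-one shape was suggested by the homogeneous embedding of \cite{andersen}, and its effect resembles the error-driven leakage used in adaptive control \cite{narendra}.

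\subsection{Notations and Preliminaries}
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\dist$ is the Euclidean distance. Inequalities, $\min$, $\max$ and $[y]_+=\max\{y,0\}$ act componentwise. The upper right Dini derivative is written $D^+$.

\subsubsection{Riemannian metric and exponential stability}
A Riemannian metric $r$ on a closed convex set $\Omega$ is a continuous map $z\mapsto R(z)$ into the symmetric positive definite matrices. At the point $z$, write $\norm{y}_r^2=y^TR(z)y$, and let $P^r_\Omega$ be the nearest-point map onto $\Omega$ in this norm.

\begin{definition}
A closed set $Z^*\subseteq\Omega$ is globally exponentially stable for a dynamical system on $\Omega$ if there are $C,\rho>0$ such that every solution satisfies $\dist(z(t),Z^*)\le Ce^{-\rho t}\dist(z(0),Z^*)$ for all $t\ge0$.
\end{definition}

\subsubsection{An error bound for multipliers}
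Let $A\in\mathbb R^{m\times n}$. Denote by $\sigma(A)$ the least singular value that occurs among the submatrices formed by linearly independent rows of $A$. A \emph{circuit} is a nonzero vector of $\ker A^T$ with inclusion-minimal support. Put
\[
\delta(A,b)=\min\{|b^Tc|/\norm c:\ c\text{ is a circuit and }b^Tc\ne0\}.
\]
An empty minimum is $+\infty$. Both quantities are positive, because there are finitely many submatrices and, up to scaling, finitely many circuits. If $A$ has full row rank, then $\sigma(A)^2$ is the least eigenvalue of $AA^T$ and $\delta(A,b)=+\infty$. The next lemma is a form of Hoffman's bound \cite{hoffman}, proved by the usual conformal decomposition.

\begin{lemma}\label{hoff}
Let $s,\lambda^*\ge0$ satisfy $s^T\lambda^*=0$, and let $\Lambda=\{\lambda\ge0: A^T\lambda=A^T\lambda^*,\ s^T\lambda=0\}$. Then every $\lambda\ge0$ satisfies
\[
\dist(\lambda,\Lambda)\le\frac{\norm{A^T(\lambda-\lambda^*)}}{\sigma(A)}+\frac{s^T\lambda}{\delta(A,s)} .
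\]
\end{lemma}
\begin{proof}
Put $y=\lambda-\lambda^*$. Let $O$ be the cone of vectors $v$ with $v_iy_i\ge0$ for all $i$, and $v_i=0$ whenever $y_i=0$. The polyhedron $\{v\in O:A^Tv=A^Ty\}$ contains $y$ and contains no line. Its vertices are supported on linearly independent rows of $A$, and its extreme rays are generated by circuits. Hence $y=v+\sum_jc_j$, where $v\in O$, $\norm v\le\norm{A^Ty}/\sigma(A)$, and the $c_j\in O$ are circuits.

If $s_i>0$, then $y_i=\lambda_i\ge0$. Thus $s^Tv\ge0$ and $s^Tc_j\ge0$. Let $c$ be the sum of those $c_j$ with $s^Tc_j=0$. Both $c$ and $y-c$ lie in $O$, so $\lambda^*+c$ lies componentwise between $\lambda^*$ and $\lambda$. It therefore belongs to $\Lambda$. Finally,
$\norm{y-c}\le\norm v+\sum_js^Tc_j/\delta(A,s)\le\norm v+s^T\lambda/\delta(A,s)$.
\end{proof}

\section{The saddle-point problem and projected primal-dual dynamics}
Consider the problem
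\begin{equation}\label{prob}
\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
where $f,g_i:\mathbb R^n\to\mathbb R$ are of class $\mathcal C^2$. The following assumptions are in force throughout.

\begin{assumption}\label{a1}
There are $0<\mu\le\ell$ with $\mu I\preceq\nabla^2f(x)\preceq\ell I$ for all $x$. Put $\kappa=\ell/\mu$.
\end{assumption}
\begin{assumption}\label{a2}
Each $g_i$ is convex.
\end{assumption}
\begin{assumption}\label{a3}
There is a feasible point $\bar x$ with $g_i(\bar x)<0$ for every $g_i$ that is not affine.
\end{assumption}

For linear constraints, Assumption \ref{a3} is just feasibility. No growth condition is placed on $g$.

\subsection{The variational inequality and its dynamics}
Let $J(x)\in\mathbb R^{m\times n}$ be the Jacobian of $g$. For $z=(x,\lambda)\in\Omega=\mathbb R^n\times\mathbb R^m_{\ge0}$ define
\[
L(z)=f(x)+\lambda^Tg(x),\qquad p(z)=\nabla f(x)+J(x)^T\lambda,\qquad G(z)=\begin{bmatrix}p(z)\\-g(x)\end{bmatrix}.
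\]
Problem \eqref{prob} has a unique solution $x^*$. Write $f^*=f(x^*)$, $s=-g(x^*)$, $J_*=J(x^*)$ and $e=x-x^*$. By Assumption \ref{a3} and \cite[Theorem 28.2]{rock}, the multiplier set
\[
\Lambda^*=\{\lambda\ge0:\ \nabla f(x^*)+J_*^T\lambda=0,\ s^T\lambda=0\}
\]
is nonempty. Let $\lambda^\circ$ be its element of least norm. The saddle points of $L$ form the set $Z^*=\{x^*\}\times\Lambda^*$. They are exactly the solutions $z^*\in\Omega$ of the variational inequality $(z-z^*)^TG(z^*)\ge0$, $z\in\Omega$. Put $d(z)=\dist(z,Z^*)$ and $d_\Lambda(\lambda)=\dist(\lambda,\Lambda^*)$.

Given a metric, let $G_r(z)=R(z)^{-1}G(z)$. The projected PD dynamics of \cite{bansode} are
\begin{equation}\label{flow}
\dot z=\beta\{T(z)-z\},\qquad T(z)=P^r_\Omega[z-\alpha G_r(z)],\qquad\alpha,\beta>0 .
\end{equation}
As in \cite{bansode2}, only the multipliers are constrained by $\Omega$. For every metric, the equilibria of \eqref{flow} are the solutions of the variational inequality, that is, the points of $Z^*$.

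\subsection{Stability analysis for metrics that are bounded below}
The following argument adapts to \eqref{flow} the one given in \cite{liu} for fixed-gain dynamics.

\begin{proposition}\label{obstruction}
Let $g(x)=Ax-b$, and suppose that some $y\ge0$ satisfies $A^Ty=0$ and $b^Ty>0$. This is the case whenever the feasible set is bounded and has more than one point. If $R(z)\succeq cI$ on $\Omega$ for some $c>0$, then $Z^*$ is not globally exponentially stable for \eqref{flow}.
\end{proposition}
\begin{proof}
If the feasible set is bounded, then $Ax\le0$ forces $x=0$, and Stiemke's lemma gives $y>0$ with $A^Ty=0$. Since $A$ is injective, one of any two feasible points has $Ax\ne b$. Hence $b^Ty=y^T(b-Ax)>0$.

The projection inequality gives $\norm{T-z}_r^2\le\alpha G^T(z-T)$, so $\norm{\dot z}\le\alpha\beta\norm{G(z)}/c$. Start at $z_0=(x^*,\lambda^\circ+Ky)$. The map $G$ is globally Lipschitz, and $G(z_0)=(0,s)$ for every $K>0$. By Gronwall's inequality, $\norm{z(t)-z_0}$ is bounded independently of $K$ at each fixed $t$. On the other hand, $d(z_0)\ge Ks^Ty/\norm s=Kb^Ty/\norm s$. Thus $d(z(t))/d(z_0)\to1$ as $K\to\infty$, for every $t$.
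\end{proof}

A single nonlinear constraint can have the same effect. For $g(x)=\norm x^2-1$, the Euclidean metric gives $\dot\lambda\ge-\alpha\beta$.

\section{Projected primal-dual dynamics under a state-dependent metric}
From now on $\alpha=1$. Fix $\varepsilon>0$, and choose $q$ in one of two ways:
\begin{itemize}
\item[(a)] $q=\norm{J(x)}^2+\varepsilon(1+\norm{g(x)})$, for arbitrary constraints (the Frobenius norm of $J$ may be used instead);
\item[(b)] $q$ is a constant with $q\ge\max\{\norm A^2,\varepsilon\}$, when $g(x)=Ax-b$.
\end{itemize}
Define
\[
a=\frac1{8\ell},\qquad\eta=\frac{a\mu^2}8=\frac{\mu^2}{64\ell},\qquad w=\frac\eta q ,
\]
and, at each $z\in\Omega$,
\[
\chi(\vartheta)=\frac{\norm p^2}\mu+\lambda^T\min\Big\{-g,\frac{(1-\vartheta)\lambda}w\Big\}\quad(\vartheta\in\mathbb R),\qquad
N=8\kappa|\chi(0)|+\frac{\varepsilon+\norm{J^T\lambda}^2}\eta .
\]
The metric is given by
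\begin{equation}\label{metric}
R(z)^{-1}=W+\frac{uu^T}N,\qquad W=\begin{bmatrix}aI&0\\0&wI\end{bmatrix},\qquad u=\begin{bmatrix}p/\mu\\\lambda\end{bmatrix}.
\end{equation}
It is positive definite and locally Lipschitz. Along with \eqref{flow}, consider in case (b) the Euler scheme
\begin{equation}\label{euler}
z_{k+1}=z_k+\tau\{T(z_k)-z_k\},\qquad0<\tau\le1 .
\end{equation}
The gap function of the metric is
\begin{equation}\label{gap}
\psi(z)=\max_{y\in\Omega}\Big\{G(z)^T(z-y)-\tfrac12\norm{y-z}_r^2\Big\},
\end{equation}
and the maximum is attained at $y=T(z)$.

\begin{lemma}\label{proj}
The equation $N\theta=\chi(\theta)$ has a unique solution $\theta$, and $|\theta|\le1/(8\kappa)$. With $a'=a+\theta/\mu\in[0,2a]$,
\begin{equation}\label{T}
T(z)=(x-a'p,\ \lambda^+),\qquad\lambda^+=[(1-\theta)\lambda+wg]_+ .
\end{equation}
The map $T$ is locally Lipschitz on $\Omega$. Put $h=\max\{g,-(1-\theta)\lambda/w\}$, $\nu=h-g\ge0$ and $Q=a\norm p^2+w\norm h^2+N\theta^2$. Then
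\begin{equation}\label{Q}
G^T(z-T)=Q+\nu^T\lambda,\qquad\psi=\tfrac12Q+\nu^T\lambda .
\end{equation}
\end{lemma}
\begin{proof}
The function $\chi$ is continuous and nonincreasing, so $N\vartheta-\chi(\vartheta)$ increases with slope at least $N\ge\varepsilon/\eta$. Its root is therefore unique, locally Lipschitz in $z$, and bounded by $|\chi(0)|/N\le1/(8\kappa)=a\mu$.

Let $T$ denote the point in \eqref{T}, and let $\widehat G=(p,-h)$. Then $\lambda^+=(1-\theta)\lambda+wh$ and $\nu^T\lambda^+=0$. Since $u^T\widehat G=\chi(\theta)=N\theta$, we have $z-T=R^{-1}\widehat G$. Consequently $R(T-z)+G=(0,\nu)$, and this vector has nonnegative inner product with $y-T$ for all $y\in\Omega$. This is the optimality condition of the projection. Finally, $\norm{T-z}_r^2=\widehat G^TR^{-1}\widehat G=Q$ and $G=\widehat G+(0,\nu)$, which give \eqref{Q}.
\end{proof}

Thus the metric adds to the Euclidean dynamics one bounded scalar feedback $\theta$, which acts as a leakage on the multipliers. The function $\chi$ is piecewise affine with at most $m$ breakpoints, so $\theta$ is found exactly by sorting them.

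\begin{remark}
Strong monotonicity is not available as a tool. For a constant metric, the $r$-inner product of $G_r(z_1)-G_r(z_2)$ and $z_1-z_2$ equals $(G(z_1)-G(z_2))^T(z_1-z_2)$, which vanishes when $x_1=x_2$. The Jacobian computation in \cite{bansode} concerns the Euclidean inner product. No result of \cite{bansode} is used below.
\end{remark}

\subsection{Dissipation of a Lagrangian gap}
The Lyapunov function is
\[
V(z)=f^*-L(z)+\frac1\mu\norm{p(z)}^2 .
\]
It does not involve $R$, so the metric never has to be differentiated.

\begin{lemma}\label{Vlem}
\begin{enumerate}
\item[(i)] $V$ vanishes on $Z^*$, and on $\Omega$
\begin{gather}
V\ge s^T\lambda+\frac\mu6\norm e^2+\frac1{4\mu}\norm p^2,\label{Vlow}\\
\norm{\nabla f(x)-\nabla f(x^*)}^2\le6\ell V,\qquad\norm{J(x)^T\lambda+\nabla f(x^*)}^2\le10\ell V.\label{Vgrad}
\end{gather}
\item[(ii)] For each $c>0$ there is $C$ such that $d^2\le CV$ on $\{V\le c\}$, and $V\le s^T\lambda+Cd^2\le\norm sd+Cd^2$ on $\{d\le c\}$. For linear constraints, the second estimate holds on all of $\Omega$ with $C$ depending only on $\mu,\ell,\norm A$.
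\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $E=f^*-f(x)+\nabla f(x)^Te$ and $E_L=L(x^*,\lambda)-L(x,\lambda)+p^Te$. Then
\begin{equation}\label{Vid}
V=s^T\lambda+E_L-p^Te+\norm p^2/\mu ,
\end{equation}
which vanishes on $Z^*$. Convexity of $g$ gives $E_L\ge E$. Assumption \ref{a1} gives the standard bounds $E\ge\frac\mu2\norm e^2$ and $E\ge\frac1{2\ell}\norm{\nabla f(x)-\nabla f(x^*)}^2$. Since $p^Te\le\frac3{4\mu}\norm p^2+\frac\mu3\norm e^2\le\frac3{4\mu}\norm p^2+\frac23E$, we get
\[
V\ge s^T\lambda+\tfrac13E+\tfrac1{4\mu}\norm p^2 .
\]
This proves \eqref{Vlow} and the first half of \eqref{Vgrad}. For the second half, the Cauchy--Schwarz inequality gives $\norm{J^T\lambda+\nabla f(x^*)}\le\norm p+\sqrt{2\ell E}\le\sqrt{(4\mu+6\ell)V}$.

(ii) Strong convexity gives $L(\bar x,\lambda)\ge L(z)-\norm p^2/(2\mu)\ge f^*-V$, that is,
\[
-\lambda^Tg(\bar x)\le V+f(\bar x)-f^* .
\]
Hence the multipliers of the nonaffine constraints are bounded on $\{V\le c\}$. In particular they are bounded on $Z^*$, and so also on $\{d\le c\}$. The variable $x$ is bounded on both sets. On both sets, therefore, $\nabla^2_{xx}L(\cdot,\lambda)$ is uniformly bounded on the segment from $x^*$ to $x$.

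On $\{V\le c\}$ it follows that
\begin{equation}\label{Jstar}
\norm{J_*^T\lambda+\nabla f(x^*)}\le\sqrt{10\ell V}+\norm{(J(x)-J_*)^T\lambda}
\end{equation}
is at most $C\sqrt V$. Lemma \ref{hoff} with $A=J_*$ and \eqref{Vlow} now give $d^2\le CV$. On $\{d\le c\}$, and everywhere if $g$ is affine, we have $E_L\le C\norm e^2$ and $\norm p\le C\norm e+\norm{J_*}d_\Lambda$. Insert these bounds in \eqref{Vid}, and note that $s^T\lambda\le\norm sd_\Lambda$.
\end{proof}

\begin{proposition}\label{diss}
At every $z\in\Omega$, $\nabla V^T(T-z)\le-\psi$. In case (b), moreover,
\[
V(z+\tau(T-z))\le V(z)-\tfrac\tau2\psi(z),\qquad0<\tau\le1 .
\]
\end{proposition}
\begin{proof}
Let $\Delta=\lambda^+-\lambda=wh-\theta\lambda$, $v=J^T\Delta$ and $Q_2=w\norm h^2+N\theta^2$. By the Cauchy--Schwarz inequality,
\[
\norm v^2\le\Big(w\norm J^2+\frac{\norm{J^T\lambda}^2}N\Big)Q_2\le2\eta Q_2=\frac{a\mu^2}4Q_2 .
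\]
Hence $\frac2\mu\norm p\norm v\le\sqrt{a\norm p^2Q_2}\le Q/2$. Note also that $G^T(z-T)=a'\norm p^2+g^T\Delta$. With $H=\nabla^2_{xx}L\succeq\mu I$ and $a'\ge0$,
\[
\nabla V^T(T-z)=-a'\Big(\frac2\mu p^THp-\norm p^2\Big)-g^T\Delta+\frac2\mu p^Tv\le-G^T(z-T)+\frac Q2=-\psi .
\]

In case (b), let $z'=z+\tau(T-z)$ and $\gamma=\tau a'\in[0,1/\ell]$. Then $p(z')=(I-\gamma\bar H)p+\tau v$, where $\bar H$ is the average of $\nabla^2f$ over the step. Also
\[
L(z')\ge L(z)-\gamma\norm p^2+\tfrac\mu2\gamma^2\norm p^2+\tau g^T\Delta-\tau\gamma v^Tp .
\]
Using $\norm{I-\gamma\bar H}\le1-\gamma\mu$, we obtain
\[
V(z')-V(z)\le-\tau G^T(z-T)+\frac{2\tau}\mu v^T\Big(I-\gamma\bar H+\frac{\gamma\mu}2I\Big)p+\frac{\mu\gamma^2}2\norm p^2+\frac{\tau^2}\mu\norm v^2 .
\]
The matrix in parentheses has norm at most one, so the second term is at most $\tau Q/2$. Since $a\mu\le1/8$, the last two terms are at most $\tau a\norm p^2/4$ and $\tau Q_2/4$. By \eqref{Q}, the right-hand side is at most $-\tau(Q/4+\nu^T\lambda)\le-\tau\psi/2$.
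\end{proof}

The next two results bound the dissipation from below.

\begin{proposition}\label{dom}
Let $B=\min\{d_\Lambda^2/w,\ N+\norm{\lambda^\circ}^2/w\}$. If $B\le\Gamma V$ at a point $z\in\Omega$, where $\Gamma\ge16\kappa$, then $\psi(z)\ge V(z)/(2\Gamma)$.
\end{proposition}
\begin{proof}
Put $\zeta=1/\Gamma\le a\mu/2$. It suffices to show that $\psi\ge\zeta V-\zeta^2B/2$. Every $\lambda^*\in\Lambda^*$ satisfies
\begin{equation}\label{weak}
g^T(\lambda^*-\lambda)=L(x,\lambda^*)-L(z)\ge f^*-L(z)=V-\norm p^2/\mu .
\end{equation}
First take $y=(x-ap,\ \lambda+\zeta(\lambda^*-\lambda))$ in \eqref{gap}, with $\lambda^*$ nearest to $\lambda$. Since $R\preceq W^{-1}$,
\[
\psi\ge\frac a2\norm p^2+\zeta\Big(V-\frac{\norm p^2}\mu\Big)-\frac{\zeta^2d_\Lambda^2}{2w}\ge\zeta V-\frac{\zeta^2d_\Lambda^2}{2w}.
\]
Next take $y=z-\zeta u+(0,\zeta\lambda^\circ)\in\Omega$. By \eqref{weak}, $G^T(z-y)\ge\zeta V$. For every vector $v$, the Cauchy--Schwarz inequality gives
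\[
\big(v^T(y-z)\big)^2\le\zeta^2\Big(\frac{\norm{\lambda^\circ}^2}w+N\Big)\Big(v^TWv+\frac{(u^Tv)^2}N\Big).
\]
The last factor is $v^TR^{-1}v$. Choosing $v=R(y-z)$ yields $\norm{y-z}_r^2\le\zeta^2(N+\norm{\lambda^\circ}^2/w)$, which gives the other bound.
\end{proof}

\begin{proposition}\label{far}
Let $\theta_0=2^{-9}\kappa^{-2}$. There is $\bar V>0$ such that $\theta\ge\theta_0$ and $\psi\ge\theta_0V/4$ wherever $V\ge\bar V$.
\end{proposition}
\begin{proof}
By the definitions of $\chi$ and $V$,
\begin{equation}\label{chi}
\chi(\vartheta)=V+f(x)-f^*-\lambda^T\big[-g-(1-\vartheta)\lambda/w\big]_+ .
\end{equation}
Let $\vartheta\le1/2$. Maximizing over each $\lambda_i$ shows that the inner product in \eqref{chi} lies between $0$ and $\frac w2\norm{[-g]_+}^2$. Convexity gives $\norm{[-g]_+}\le\norm s+\norm{J_*}\norm e$. In case (a) we have $w\norm g\le\eta/\varepsilon$, so the inner product is at most $C(1+\sqrt V)$. In case (b) it is at most $w\norm s^2+\eta\norm e^2\le w\norm s^2+\frac6{64}V$.

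Let $f_{\min}$ be the unconstrained minimum of $f$, and put $Y=V+f(x)-f_{\min}\ge V$. If $\bar V$ is large enough, then $V\ge\bar V$ implies $\varepsilon/\eta\le Y$ and
\[
\tfrac78Y\le\chi(\vartheta)\le Y\quad\text{for all }\vartheta\le\tfrac12 .
\]
Furthermore,
\[
\norm{J^T\lambda}\le\norm p+\norm{\nabla f(x)}\le\sqrt{4\mu V}+\sqrt{2\ell(f(x)-f_{\min})}\le\sqrt{6\ell Y}.
\]
Thus $N\le(8\kappa+1+384\kappa^2)Y\le393\kappa^2Y$, and $\theta=\chi(\theta)/N\ge\theta_0$. Finally, $\psi\ge N\theta^2/2=\theta\chi(\theta)/2\ge\theta_0V/4$.
\end{proof}

\begin{remark}\label{noslater}
Apart from the Lipschitz statement, Lemma \ref{proj}, Lemma \ref{Vlem}(i), inequality \eqref{Jstar} and Propositions \ref{diss} and \ref{dom} are pointwise facts. They use Assumption \ref{a3} only through $\Lambda^*\ne\emptyset$, and they use $q$ only through $q\ge\norm J^2$ and $q>0$.
\end{remark}

\subsection{Global exponential stability}
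Let $\mathcal I=\{i:s_i=0\}$ be the active set, and let $J_{\mathcal I}$ consist of the corresponding rows of $J_*$. Let $q_*$ be the value of $q$ at $x^*$, and put
\[
\sigma_*=\min\{\sigma(J_{\mathcal I}),\sqrt{q_*}\},\qquad M_*=\sup_{\lambda\in\Lambda^*}\Big\|\sum_i\lambda_i\nabla^2g_i(x^*)\Big\|,\qquad\ell_*=\ell+\frac{M_*^2}\mu .
\]
The number $\sigma_*$ is positive whatever the rank of $J_{\mathcal I}$. The proof of Lemma \ref{Vlem}(ii) shows that $M_*$ is finite.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, let the metric be \eqref{metric}, and put
\[
\rho=2^{-14}\,\frac{\mu^2}{\ell\,\ell_*}\,\frac{\sigma_*^2}{q_*}.
\]
For every $z(0)\in\Omega$, the system \eqref{flow} has a unique solution. It exists for all $t\ge0$, remains in $\Omega$ and converges to a saddle point. There is a constant $C$, independent of $z(0)$, such that
\[
d(z(t))\le Ce^{-\beta\rho t}d(z(0)),\qquad t\ge0 .
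\]
In case (b), the iterates \eqref{euler} also converge to a saddle point, and $d(z_k)\le Ce^{-\rho\tau k}d(z_0)$ for all $z_0\in\Omega$ and $\tau\in(0,1]$.
\end{theorem}

\begin{proof}
Rescale time so that $\beta=1$. Extend $T$ by composing it with the Euclidean projection onto $\Omega$. The field is then locally Lipschitz, and $\dot\lambda\ge-\lambda$ shows that $\Omega$ is invariant. By Proposition \ref{diss}, $V$ does not increase, so $x$ stays bounded. Since $\norm{\dot\lambda}\le\norm\lambda+w\norm g$, the solution is global.

The flow and the scheme are treated together, with $z(t)=z_k$ at $t=k\tau$. For the scheme, $D^+$ means the forward difference divided by $\tau$. Write $d_0=d(z(0))$. We may assume $d_0>0$. In both settings, Proposition \ref{diss} shows that $V$ is nonincreasing, and that it decays at least like $e^{-ct/2}$ as long as $\psi\ge cV$. Note that $32\rho\le\theta_0<a\mu$. Constants $C$ never depend on $z(0)$ or $\tau$.

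\medskip\noindent\emph{Step 1: far from $Z^*$.} We show that
\begin{equation}\label{ult}
d(z(t))\le C(1+e^{-2\rho t}d_0),\qquad t\ge0 .
\end{equation}
When $V(z(t))\le\bar V$, this follows from Lemma \ref{Vlem}(ii). The other times form an initial interval, on which Proposition \ref{far} applies. Let $\lambda^*\in\Lambda^*$ be nearest to $\lambda$. Comparing $\lambda^+$ with $(1-\theta)\lambda^*+\theta\lambda^\circ\in\Lambda^*$ gives
$d_\Lambda(\lambda^+)\le(1-\theta_0)d_\Lambda(\lambda)+\norm{\lambda^\circ}+w\norm g$.
As $d_\Lambda$ is convex,
\begin{equation}\label{dl}
D^+d_\Lambda\le-\theta_0d_\Lambda+\norm{\lambda^\circ}+w\norm g .
\end{equation}

In case (a), $w\norm g\le\eta/\varepsilon$, so $d_\Lambda\le C+e^{-\theta_0t}d_0$. Strong convexity of $L(\cdot,\lambda)$ gives $p^Te\ge\mu\norm e^2-\norm{J_*}d_\Lambda\norm e$. Since $\theta>0$, we have $a\le a'\le2a$, and hence
\[
D^+\norm e\le-a\mu\norm e+2a\norm{J_*}d_\Lambda .
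\]
Integrating this inequality proves \eqref{ult}.

In case (b), Lemma \ref{Vlem}(ii) gives $V(z(0))\le C(1+d_0)^2$, and $V$ decays at least like $e^{-\theta_0t/8}\le e^{-4\rho t}$. By \eqref{Vlow}, $\norm e\le C(1+d_0)e^{-2\rho t}$. Insert $w\norm g\le C(1+\norm e)$ in \eqref{dl} and integrate or sum. Since $\theta_0>2\rho$, this again proves \eqref{ult}.

\medskip\noindent\emph{Step 2: near $Z^*$.} We show that there is $d_1>0$ such that
\begin{equation}\label{loc}
d_0\le d_1\quad\Longrightarrow\quad d(z(t))\le Ce^{-\rho t}d_0,\qquad t\ge0 .
\end{equation}
Decay of $V$ is not enough here, because the term $s^T\lambda$ in \eqref{Vid} is of order $d$ and not $d^2$. We therefore tighten the inactive constraints in a way that leaves the trajectory unchanged.

Let $K\ge1$ be large, and choose $d_1$ with $K^4d_1\le\min\{1,\min_{i\notin\mathcal I}s_i\}$. Until $K$ is fixed below, constants do not depend on $K$, and $o(1)$ denotes a quantity that tends to zero uniformly as $K\to\infty$. Define
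\[
\tilde s_i=\begin{cases}0,&i\in\mathcal I,\\K^4d_0,&i\notin\mathcal I,\end{cases}\qquad\tilde g=g+s-\tilde s,\qquad\mathcal U=\{z\in\Omega:d(z)\le K^3d_0\}.
\]
Note that $d\le1/K$ on $\mathcal U$. The problem with constraints $\tilde g\le0$ has the same $Z^*$, $f^*$, $J$ and $p$ as the original one. Keep the original $w$, and mark the other objects of the new problem with a tilde. The results listed in Remark \ref{noslater} apply to it.

For $z\in\mathcal U$, $i\notin\mathcal I$ and large $K$, we have $\lambda_i\le K^3d_0$ and
\[
-g_i\ge-\tilde g_i\ge K^4d_0-CK^3d_0\ge2\lambda_i/w .
\]
Hence $\tilde\chi=\chi$ on $[-1,1]$, so $\tilde N=N$ and $\tilde\theta=\theta$. Also $\lambda_i^+=0$ in both problems. Therefore $\tilde T=T$ on $\mathcal U$.

By Lemma \ref{Vlem}(ii), the function $\tilde V=V-s^T\lambda+\tilde s^T\lambda$ satisfies $\tilde V(z(0))\le C_1K^4d_0^2$ for a constant $C_1$. Let $z\in\mathcal U$ be any point with $\tilde V(z)\le C_1K^4d_0^2$. By \eqref{Vlow},
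\[
\sum_{i\notin\mathcal I}\lambda_i\le\frac{\tilde V}{K^4d_0}\le\frac{\sqrt{C_1\tilde V}}{K^2}.
\]
Continuity of the Hessians gives $\norm{(J(x)-J_*)^T\lambda}\le(M_*+o(1))\norm e$. Apply Lemma \ref{hoff} to the matrix $J_{\mathcal I}$ and the active components of $\lambda$, with zero slack, and then use \eqref{Jstar} and \eqref{Vlow}:
\[
d_\Lambda\le\frac{\norm{J_*^T\lambda+\nabla f(x^*)}}{\sigma_*}+C\sum_{i\notin\mathcal I}\lambda_i\le\frac{\sqrt{10\ell}+M_*\sqrt{6/\mu}+o(1)}{\sigma_*}\sqrt{\tilde V}.
\]
Here $\sqrt{10\ell}+M_*\sqrt{6/\mu}\le4\sqrt{\ell_*}$, and $w=\eta/q_*+o(1)$. We can thus fix $K$ so large that, at all such points,
\begin{equation}\label{key}
\frac{d_\Lambda^2}w\le\frac{32\,\ell_*q_*}{\eta\sigma_*^2}\tilde V=\frac{\tilde V}{8\rho},\qquad d\le C\sqrt{\tilde V}\le C\sqrt{C_1}K^2d_0\le\tfrac12K^3d_0 .
\end{equation}
Proposition \ref{dom} then gives $\tilde\psi\ge4\rho\tilde V$.

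While the trajectory is in $\mathcal U$, it is a trajectory of the tightened problem, so $\tilde V$ does not increase. By \eqref{key} and continuity, the flow never leaves $\mathcal U$. For the scheme, $J$ and $w$ are constant, so \eqref{key} holds wherever $\tilde V\le C_1K^4d_0^2$, without assuming $z\in\mathcal U$. By induction the iterates stay in $\mathcal U$ as well. Hence $\tilde V(z(t))\le C_1K^4d_0^2e^{-2\rho t}$, and \eqref{loc} follows from \eqref{key}.

\medskip\noindent\emph{Step 3: joining the estimates.} Let $d_0>d_1$, and put $t_1=(2\rho)^{-1}\ln(d_0/d_1)$. For the scheme, round times up to the grid. By \eqref{ult} and Lemma \ref{Vlem}(ii), $V(z(t_1))\le c$ with $c$ independent of $z(0)$. On $\{V\le c\}$ we have $d^2\le CV$, and $w$ is bounded away from zero. So $\psi\ge V/C$ there, by Proposition \ref{dom}. Consequently $d(z(t_2))\le d_1$ at some time $t_2\le t_1+C$.

For $t\le t_2$ we have $1\le Ce^{-2\rho t}d_0$, so \eqref{ult} becomes $d(z(t))\le Ce^{-2\rho t}d_0$. For $t\ge t_2$, apply \eqref{loc} from time $t_2$. This proves the exponential estimates.

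\medskip\noindent\emph{Step 4: convergence to a point.} Along a trajectory, $V$ now decays exponentially by Lemma \ref{Vlem}(ii). Proposition \ref{diss} and \eqref{Q} give $\int_t^\infty Q\le4V(z(t))$, with $\tau\sum$ in place of the integral for the scheme. The Cauchy--Schwarz inequality on intervals of unit length shows that $\sqrt Q$ is integrable. Since $w\le\eta/\varepsilon$ and $N\ge\varepsilon/\eta$, Lemma \ref{proj} gives $\norm{T-z}\le C(1+\norm\lambda)\sqrt Q$. By Gronwall's inequality, the trajectory is bounded and has finite length. Its limit lies in $Z^*$.
\end{proof}

For linear constraints, the dependence on the data can be made explicit.

\begin{theorem}\label{linear}
Let Assumption \ref{a1} hold, let $A\ne0$, and let $Ax\le b$ be feasible. Use choice (b), and write $\sigma=\sigma(A)$ and $\delta=\delta(A,b)$.
\begin{enumerate}
\item[(i)] Theorem \ref{main} holds with the exponent $\rho=2^{-14}\sigma^2/(\kappa^2q)$, which does not depend on $b$.
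\item[(ii)] Let
\[
\Gamma=1336\,\frac{\kappa^2q}{\sigma^2}+192\,\frac{\kappa q(1+\norm{\lambda^\circ})}{\mu\delta}.
\]
From every initial state in $\Omega$,
\[
V(z(t))\le e^{-\beta t/(2\Gamma)}V(z(0)),\qquad V(z_{k+1})\le\Big(1-\frac\tau{4\Gamma}\Big)V(z_k).
\]
Moreover, $\norm e^2\le6V/\mu$ and $d_\Lambda\le\sqrt{10\ell V}/\sigma+V/\delta$ on $\Omega$.
\item[(iii)] If $A$ has full row rank, then the constant $C$ in (i) depends only on $\mu,\ell,A$ and $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $M_*=0$ and $\sigma_*\ge\sigma$.

(ii) Since $s=b-Ax^*$, we have $\delta(A,s)=\delta$. The bounds on $e$ and $d_\Lambda$ follow from Lemmas \ref{hoff} and \ref{Vlem}(i). They give
\begin{equation}\label{B1}
\frac{d_\Lambda^2}w\le1280\,\frac{\kappa^2q}{\sigma^2}V+\frac{2q}{\eta\delta^2}V^2 .
\end{equation}
At $\vartheta=0$, the inner product in \eqref{chi} equals $\lambda^T[s-Ae-\lambda/w]_+$. It is at most $s^T\lambda+\frac w4\norm{Ae}^2$, which is at most $V$ by \eqref{Vlow}. Thus $f(x)-f^*\le\chi(0)\le V+f(x)-f^*$. Strong convexity and \eqref{Vgrad} give
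\[
-\frac{\norm{\nabla f(x^*)}^2}{2\mu}\le f(x)-f^*\le\frac{\norm{\nabla f(x)}^2}{2\mu}\le\frac{\norm{\nabla f(x^*)}^2+6\ell V}\mu .
\]
Hence $|\chi(0)|\le7\kappa V+\norm{\nabla f(x^*)}^2/\mu$. Also $\norm{A^T\lambda}^2\le2\norm{\nabla f(x^*)}^2+20\ell V$ and $\norm{\nabla f(x^*)}^2\le q\norm{\lambda^\circ}^2$. Substituting in the definition of $N$ and using $\varepsilon\le q$,
\begin{equation}\label{B2}
N+\frac{\norm{\lambda^\circ}^2}w\le1336\,\kappa^2V+\frac q\eta\big(1+4\norm{\lambda^\circ}^2\big).
\end{equation}
The smaller of the last terms in \eqref{B1} and \eqref{B2} is at most their geometric mean, which is at most $3q(1+\norm{\lambda^\circ})V/(\eta\delta)$. As $\sigma^2\le q$, we conclude that $B\le\Gamma V$ on all of $\Omega$. Propositions \ref{dom} and \ref{diss} finish the proof.

(iii) Repeat Step 2 of the proof of Theorem \ref{main} for arbitrary $d_0$, with $\tilde s_i=\min\{s_i,K^4d_0\}$. Only the constraints with $s_i>K^4d_0$ change, so $\tilde T=T$ on $\mathcal U$ as before. The bound $\tilde V(z(0))\le C_1K^4d_0^2$ follows from the last sentence of Lemma \ref{Vlem}(ii). Full row rank and \eqref{Vgrad} give $d_\Lambda^2\le10\ell\tilde V/\sigma^2$ everywhere, and hence \eqref{key} with the exponent in (i). All constants, including $K$, depend only on $\mu,\ell,A,q$.
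\end{proof}

The setting of \cite{bansode} is $q_1I\preceq AA^T\preceq q_2I$. There, parts (i) and (iii) with $q=q_2$ give the exponent $2^{-14}q_1/(\kappa^2q_2)$, with a constant that is uniform in $f$ and $b$. For a general matrix, $\sigma(A)^2$ takes the place of $q_1$.

\section{Examples}
Both examples are worked out analytically, with $\beta=1$, $q=2$ and $\varepsilon=1$.

The first example is the minimization of $x^2/2$ over $-1\le x\le1$. Here the dynamics of \cite{liu} are not globally exponentially stable, and neither is \eqref{flow} under any constant metric. We have $\mu=\ell=1$ and $w=1/128$. The ray $x=0$, $\lambda=(y,y)$ is invariant. For $y\ge2w$ one finds $\chi(\theta)=2y$ and $N=16y+64$, so that
\[
\dot y=-\frac1{128}-\frac{y^2}{8y+32}.
\]
The second term comes from the rank-one part of \eqref{metric}. It gives $\dot y\le-y/16$ for $y\ge4$. The passage from $y=10^6$ to $y=4$ thus takes less than $200$ time units. Without that term it takes more than $10^8$.

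The second example concerns the term $1/\delta$ in Theorem \ref{linear}(ii). For $\xi\in[0,1]$, minimize $(x-1)^2/2$ subject to $x\le0$ and $x\le\xi$. For $\xi>0$, the only saddle point is $(0,(1,0))$, and $\delta=\xi/\sqrt2$. For $\xi=0$, the saddle points form the segment $Z_0^*=\{0\}\times\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. Let $\xi>0$ and start at $z^0=(0,(0,1))$, where $V=\xi$. By Theorem \ref{linear}(ii), the distance to the saddle point is halved in time $O(1/\delta)$. The next result shows that dynamics which depend regularly on the data need time of this order.

\begin{proposition}\label{sharp}
Let $\Phi:\Omega\times[0,1]\to\mathbb R^3$ be locally Lipschitz, and let $\Omega$ be invariant under $\dot z=\Phi(z,\xi)$ for each $\xi$. Suppose that for $\xi=0$ the field vanishes on $Z_0^*$ and that $Z_0^*$ is globally exponentially stable. Then there is $C$ such that, for all small $\xi>0$, the solution starting at $z^0$ satisfies $\norm{z(t)-z^0}\le C\xi t$ for all $t\ge0$.
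\end{proposition}
\begin{proof}
Let $C_0\ge1$ and $\rho_0$ be the stability constants for $\xi=0$, and choose $t_0$ with $C_0e^{-\rho_0t_0}\le1/2$. Let $K$ be a Lipschitz constant of $\Phi$ on the compact set where $\dist(z,Z_0^*)\le C_0+1$. Assume that $\xi'=\xi e^{Kt_0}\le1/2$.

Suppose that the solution is at distance $\omega\le1$ from $Z_0^*$ at some time. By Gronwall's inequality, for the next $t_0$ time units it stays within $\xi'$ of the solution for $\xi=0$ through the same point. Its distance from $Z_0^*$ is therefore at most $C_0\omega+\xi'$ on this interval, and at most $\omega/2+\xi'$ at the end. Since $z^0\in Z_0^*$, induction gives $\omega\le2\xi'$ at all multiples of $t_0$. Hence $\dist(z(t),Z_0^*)\le(2C_0+1)\xi'$ for all $t$. As $\Phi(\cdot,0)$ vanishes on $Z_0^*$, it follows that $\norm{\dot z}\le K((2C_0+1)\xi'+\xi)$.
\end{proof}

In particular, no such dynamics have stability constants $C$ and $\rho$ that are both uniform in $b$. Theorem \ref{linear}(i) makes the exponent uniform.

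\section{Conclusions and discussion}
This paper has shown that the choice of metric alone frees the projected PD dynamics from the assumptions of linearity and full row rank. Under the metric \eqref{metric}, the saddle points are globally exponentially stable for every smooth strongly convex objective and all $\mathcal C^2$ convex constraints that satisfy Assumption \ref{a3}. On polytopes, no constant metric achieves this. For linear constraints the result carries over to an explicit first-order iteration with unit step size, so it does not come from a rescaling of time.

Some limitations remain. For nonlinear constraints only the continuous-time result is proved, because the primal equation becomes stiff when their multipliers are large. The numerical constants and the power of $\kappa$ have not been optimized, and no improvement over the best known rates is claimed in the full row rank case. Finally, the scalar $\theta$ couples all constraints, so an implementation over a network would require the agents to agree on its value.

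\end{document}
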